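\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[left=2.6cm,right=2.6cm,top=2.5cm,bottom=2.5cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cZ}{\mathcal{Z}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\diam}{diam}

\theoremstyle{plain}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lemma}[theo]{Lemma}
\newtheorem{coro}[theo]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theo]{Remark}
\numberwithin{equation}{section}

\title{Ruin probability for $n$ collaborating companies:\\ duality and an explicit formula for bilateral transfers}
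\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Any number $n$ of insurance companies with Brownian endowments exchange payments so that all of them survive with the highest possible probability. Suppose that they have equal cash rates, equal variances and a common non-degenerate correlation, and that the payments within every pair obey the same bound. We find the optimal strategy and prove that, for every finite horizon, the value function is the expectation of an explicit function of a dual queueing network. For independent Brownian motions and infinite horizon we compute the value function in closed form for every $n$. The same formula holds for arbitrary diffusion coefficients if cash rates and bounds on incoming payments are proportional to the variances. Conversely, for $n\geq3$, in a class of symmetric models that also contains the pooled drift model of McKean and Shepp, the value function is an exponential polynomial of the ranked endowments only for independent Brownian motions with such pairwise bounds.
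\end{abstract}

\begin{center}\footnotesize
\begin{tabular}{l@{ : }p{9.5cm}}
{\itshape 2020 MSC} & Primary 93E20, 91G05, Secondary 60J60, 60K25.\\
{\itshape Keywords} & Ruin probabilities, Collaboration, Rank-based diffusions, Markov duality, Majorization, Bethe ansatz.
\end{tabular}
\end{center}

\section*{Introduction}

A group of insurance companies agrees to support its members by payments at bounded rates. The group wants to know how to pay, how likely it is that some member is ruined nevertheless, and how much capital it needs. Exact answers are known for two companies. In this article we give exact answers for groups of any size in which the bound applies to each pair of companies. We call these transfers \emph{bilateral}. For two companies this is the usual model.

We start with equal variances and a common correlation coefficient $\rho\in(-\frac1{n-1},1)$. A majorization argument shows that the available drift should be handed out by rank (Theorem~\ref{optimal}). For bilateral transfers with equal cash rates and bounds, every company then pays as much as it can to every poorer one. The main task is to evaluate this strategy, which is an exit problem from an orthant for a diffusion with $n!$ different drift vectors. We show that it is dual to a network of $n$ queues that starts empty (Theorem~\ref{duality}). The law of this one process gives the value function for all initial endowments and all horizons.

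For $\rho=0$ and infinite horizon we obtain the value function as a sum of $2^n$ exponentials, or as a limit of such sums for finitely many ratios of the parameters (Theorem~\ref{formula}). The Hamilton-Jacobi-Bellman equation turns out to split into $n$ equations, one for each company. For this reason the formula also solves the problem with different diffusion coefficients, provided that cash rates and bounds on incoming payments are proportional to the variances (Theorem~\ref{different}). It also shows that bilateral collaboration reduces the total capital needed by $n$ identical independent companies from order $n\log n$ to order $\log n$ (Corollary~\ref{capital}). Finally, for $n\geq3$ no other model in our symmetric class has a formula of this kind (Theorem~\ref{converse}).

The problem goes back to McKean and Shepp \cite{McKeanShepp}, who solved it for two independent companies sharing a unit drift. Grandits \cite{GranditsGain} treated tighter bounds on the payments. Our starting point is the work of Grandits and Klein \cite{GranditsKlein}, who proved that pushing the poorer of two companies is optimal for every correlation and computed the value function for $\rho=1$. For two independent companies with different volatilities, \cite{GranditsSingular} gives an approximation and \cite{GranditsTopology} describes the free boundary. A version with controlled volatilities is solved in \cite{AnkirchnerHesseKlein}. For many companies, Tang and Tsai \cite{TangTsai} determine the asymptotics of a different criterion, the number of survivors. We know of no earlier explicit value function for three or more companies in this line of work.

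Several of our ideas come from other areas. In one dimension the link between ruin and queues is Siegmund's duality \cite{Siegmund}. For $\rho=0$, Brownian particles with a drift that is linear in the rank are equivalent to the delta Bose gas, see \cite{LeDoussal}, and our sum of exponentials is of the Bethe ansatz type that Gaudin \cite{Gaudin} introduced for this gas with a wall. The closest relative of our duality seems to be an identity of Parekh \cite{Parekh}, see Remark~\ref{origin}. Characterizations of exponential formulas for reflected Brownian motions are given in \cite{DiekerMoriarty,FranceschiRaschel}.

\medskip
Section~\ref{sec:model} sets up the model and Section~\ref{sec:strategy} identifies the optimal strategy. The duality is proved in Section~\ref{sec:duality}. Section~\ref{sec:independent} contains the closed formula, its extension to different diffusion coefficients and the capital requirement. The converse is the subject of Section~\ref{sec:converse}.

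\section{Model}\label{sec:model}

Let $n\geq2$, $\one=(1,\dots,1)^\top$ and $D=(0,\infty)^n$. We write $x_{[1]}\geq\dots\geq x_{[n]}$ for the ranked coordinates of $x$. Let $W$ be an $n$-dimensional Brownian motion with covariance matrix
\begin{align*}
\Gamma=(1-\rho)I+\rho\,\one\one^\top,\qquad -\tfrac1{n-1}<\rho<1,
\end{align*}
and with augmented filtration $(\cF_t)$. These are the values of $\rho$ for which $\Gamma$ is positive definite.

Fix $g\in\R^n$ with $g_1\leq\dots\leq g_n$ and $g_1+\dots+g_n>0$, and let $U$ be the convex hull of all permutations of $g$. A control is a progressively measurable process $u$ with values in $U$. For $x\in D$ the endowments and the first ruin time are
\begin{align*}
X^{x,u}_t=x+W_t+\int_0^tu_s\,ds,\qquad \tau(x;u)=\inf\{t\geq0\colon X_t^{x,u}\notin D\}.
\end{align*}
All points of $U$ have the same coordinate sum, so a control only moves money between the companies. The value functions for the horizon $T\in(0,\infty)$ and for the infinite horizon are
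\begin{align}\label{problem}
V_T(x)=\sup_u\P[\tau(x;u)>T],\qquad V(x)=\sup_u\P[\tau(x;u)=\infty].
\end{align}
We extend both by zero outside $D$. They are symmetric and non-decreasing in each coordinate. The Hamilton-Jacobi-Bellman equation for $V$ reads
\begin{align*}
\cL V+\max_{u\in U}u\cdot\nabla V=0\ \text{ on }D,\qquad\text{where}\quad \cL=\frac{1-\rho}2\,\Delta+\frac\rho2\,(\one\cdot\nabla)^2 .
\end{align*}

For $n=2$ and $g=(-\delta,\bar\mu+\delta)$ this is the model of \cite{GranditsKlein}. It has two natural extensions.

\emph{Pooled drift.} A total drift $\bar\mu>0$ is divided so that every company gets at least $-\delta$, where $\delta>-\bar\mu/n$. Then $g=(-\delta,\dots,-\delta,\bar\mu+(n-1)\delta)$. The constraint of \cite{McKeanShepp} is $\bar\mu=1$, $\delta=0$.

\emph{Bilateral transfers.} Every company has the cash rate $\theta>0$, and company $i$ receives from company $j\ne i$ payments at a rate $c^{ij}_s\in[0,c]$, where $c>0$. Thus $u^i_s=\theta+\sum_{j\neq i}(c_s^{ij}-c_s^{ji})$. The convex set of these drift vectors has the support function $p\mapsto\theta\sum_ip_i+c\sum_{i<j}|p_i-p_j|$. Hence it equals $U$ for
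\begin{align}\label{bilateral}
g_m=\theta+c\,(2m-n-1),\qquad m=1,\dots,n.
\end{align}
For $n=2$ the two extensions agree, with $\theta=\bar\mu/2$ and $c=\bar\mu/2+\delta$.

\section{The Optimal Strategy for $n$ Companies}\label{sec:strategy}

Let $u^*(x)$ be the permutation of $g$ that gives $g_m$ to the $m$-th largest coordinate of $x$, ties being broken by the index. By the rearrangement inequality $u^*(x)$ minimizes $u\cdot x$ over $U$. An equation with bounded measurable drift and non-degenerate additive noise has a unique strong solution \cite{Veretennikov}, so we can define the \emph{push-bottom process} by
\begin{align}\label{SDE}
dX^*_t=u^*(X_t^*)\,dt+dW_t,\qquad X_0^*=x.
\end{align}
Let $\tau^*$ be its exit time from $D$. By Girsanov's theorem its law on a finite interval is equivalent to that of $x+W$. In particular, the rule for ties plays no role.

We prove optimality by discretizing time. Write $x\prec y$ if $x=Sy$ for a doubly stochastic matrix $S$. By the theorem of Hardy, Littlewood and P\'olya this holds if and only if $\sum_i\phi(x_i)\leq\sum_i\phi(y_i)$ for all convex $\phi\in C^1(\R)$. A function $f$ is Schur-concave if $x\prec y$ implies $f(x)\geq f(y)$. Symmetric log-concave functions, such as $\ind_D$ and the density of $W_t$, are Schur-concave. By a theorem of Marshall and Olkin, so is the convolution of two Schur-concave functions whenever it exists. These facts can be found in \cite[Chapters 2--4]{MOA}.

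For $h>0$ let $R(x)$ be the point of $x+hU$ with the smallest Euclidean norm. The next lemma is a version of a known property of such points, cf.\ \cite{DuttaRay,Fujishige}.

\begin{lemma}\label{projection}
The vector $v=(R(x)-x)/h$ minimizes $u\cdot R(x)$ over $U$. If $x\prec y$, then $R(x)\prec y+hu$ for all $u\in U$.
\end{lemma}

\begin{proof}
The first claim is the first order condition for $z=R(x)$. It implies that $v$ is a convex combination of permutations $p$ of $g$ with $(z_i-z_j)(p_i-p_j)\leq0$ for all $i,j$. For convex $\phi\in C^1(\R)$ these inequalities remain true with $\phi'(z_i)$ in place of $z_i$. Hence every such $p$, and therefore $v$, minimizes $\sum_i\phi'(z_i)u_i$ over $U$. It follows that
\begin{align*}
\sum_i\phi(x_i+hu_i)\geq\sum_i\phi(z_i)+h\sum_i\phi'(z_i)(u_i-v_i)\geq\sum_i\phi(z_i),
\end{align*}
that is, $R(x)\prec x+hu$ for all $u\in U$. Now let $x=Sy$. By Birkhoff's theorem $Su\in U$, and so $R(x)\prec x+hSu=S(y+hu)\prec y+hu$.
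\end{proof}

Let $h=T/M$ with $M\in\mathbb N$ and define
\begin{align*}
f_0=\ind_D,\qquad f_{k+1}(x)=\ind_D(x)\,\E\big[f_k(R(x+W_h))\big].
\end{align*}
By Lemma~\ref{projection} the map $R$ preserves $\prec$, so all $f_k$ are Schur-concave by induction. Let $X=X^{x,u}$ for any control $u$, and put $\xi_m=W_{(m+1)h}-W_{mh}$. Since $U$ is convex, $X_{(m+1)h}\in X_{mh}+\xi_m+hU$. The lemma gives $f_k(X_{(m+1)h})\leq f_k(R(X_{mh}+\xi_m))$, and hence
\begin{align*}
\ind_D(X_{mh})\,\E\big[f_k(X_{(m+1)h})\,\big|\,\cF_{mh}\big]\leq f_{k+1}(X_{mh}).
\end{align*}
Iterating this inequality we get
\begin{align}\label{discrete}
\P[\tau^*>T]\leq V_T(x)\leq f_M(x)=\P[Z_{mh}\in D\text{ for }m=0,\dots,M],
\end{align}
where $Z_0=x$ and $Z_{(m+1)h}=R(Z_{mh}+\xi_m)$.

Interpolate by $Z_t=x+W_t+\int_0^tv_s\,ds$, with $v_s\in U$ constant between grid points. If $s'$ is the first grid point after $s$, then $v_s$ minimizes $u\cdot Z_{s'}$ over $U$, while $u^*(X_s^*)$ minimizes $u\cdot X_s^*$. Thus $(Z_{s'}-X_s^*)\cdot(v_s-u^*(X_s^*))\leq0$, and for $t\leq T$
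\begin{align*}
|Z_t-X_t^*|^2=2\int_0^t(Z_s-X_s^*)\cdot\big(v_s-u^*(X_s^*)\big)\,ds\leq2T\diam(U)\sup_{s<T}|Z_s-Z_{s'}|.
\end{align*}
The right-hand side tends to zero almost surely as $M\to\infty$. By Fatou's lemma,
\begin{align*}
\limsup_{M\to\infty}f_M(x)\leq\P\big[X_t^*\in\overline D\text{ for all }t\leq T\big]=\P[\tau^*>T].
\end{align*}
The equality holds because the minimum of a Brownian motion over $[0,T]$ has no atoms. Together with \eqref{discrete} this shows $V_T(x)=\P[\tau^*>T]=\lim_Mf_M(x)$. Finally, $\P[\tau^*=\infty]\leq V(x)\leq V_T(x)$ for all $T$, and we let $T\to\infty$. This proves the following theorem.

\begin{theo}\label{optimal}
In the model of Section~\ref{sec:model} the control $u^*(X^*_t)$ is optimal in \eqref{problem} for every finite horizon and for the infinite horizon. The functions $V_T$ and $V=\lim_{T\to\infty}V_T$ are Schur-concave.
\end{theo}

\section{Bilateral Transfers: A Dual Queueing Network}\label{sec:duality}

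In this section $g$ is given by \eqref{bilateral} and $\rho\in(-\frac1{n-1},1)$ is arbitrary. Put
\begin{align*}
s_i(x)=\sum_{j=1}^n\sign(x_j-x_i),\qquad\sign(0)=0.
\end{align*}
Away from ties $u^*(x)=\theta\one+c\,s(x)$. The dual process $Y$ lives in $\overline D$ and solves
\begin{align}\label{dual}
Y_t=\widehat W_t-\theta t\,\one+c\int_0^ts(Y_r)\,dr+L_t .
\end{align}
Here $\widehat W$ is a Brownian motion with covariance $\Gamma$, and $L^i$ is continuous, non-decreasing, starts at zero and grows only when $Y^i=0$. One may think of $n$ queues, initially empty, in which every queue passes work at rate $c$ to every shorter one. By Skorokhod's lemma and Girsanov's theorem, \eqref{dual} has a weak solution, unique in law. The same construction shows that $Y^i_t$ has no atoms for $t>0$, and that $\sup_{t\leq T}|Y_t|$ and $|L_T|$ have all exponential moments.

We shall show that $V_T(x)=\E[H(x,Y_T)]$ for
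\begin{align}\label{H}
H(x,y)=\ind_{\{y_i<x_i\text{ for all }i\}}\exp\Big(\gamma\sum_{i\neq j}(y_i-x_j)^+\Big),\qquad\gamma=\frac{2c}{1-\rho}.
\end{align}

\subsection{Comparing the Generators}

In $D$ the generators of $X^*$ and $Y$ are
\begin{align*}
\cA=\cL+\theta\,\one\cdot\nabla+c\,s\cdot\nabla,\qquad\widehat\cA=\cL-\theta\,\one\cdot\nabla+c\,s\cdot\nabla.
\end{align*}
We apply them to a smooth version of $H$. For $\varepsilon\in(0,1)$ choose a smooth function $\chi$ with $\chi=0$ on $(-\infty,0]$, $\chi=1$ on $[\varepsilon,\infty)$ and $0\leq\chi'\leq2/\varepsilon$. Let $K=Pe^{\gamma\Psi}$, where
\begin{align*}
P(x,y)=\prod_i\chi(x_i-y_i),\qquad\Psi(x,y)=\sum_{i\neq j}\int_0^{y_i-x_j}\chi(r)\,dr,
\end{align*}
and abbreviate
\begin{align*}
P_i=\partial_{x_i}P=-\partial_{y_i}P,\qquad a_j=-\partial_{x_j}\Psi=\sum_{i\neq j}\chi(y_i-x_j),\qquad b_i=\partial_{y_i}\Psi=\sum_{j\neq i}\chi(y_i-x_j).
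\end{align*}
Since $\one\cdot\nabla_xK=-\one\cdot\nabla_yK$, the terms containing $\one\cdot\nabla$ cancel in $(\cA_x-\widehat\cA_y)K$. Moreover, $\Delta_xP=\Delta_yP$ and $\Delta_x\Psi=\Delta_y\Psi$. With $\gamma(1-\rho)/2=c$ the product rule therefore gives
\begin{align}\label{difference}
(\cA_x-\widehat\cA_y)K=c\,e^{\gamma\Psi}\Big(\sum_iP_i\,\alpha_i+\gamma P\beta\Big),
\end{align}
where
\begin{align*}
\alpha_i=2b_i-2a_i+s_i(x)+s_i(y),\qquad\beta=\sum_i\big(a_i^2-b_i^2-s_i(x)a_i-s_i(y)b_i\big).
\end{align*}
Both parts of \eqref{difference} vanish outside small sets, for combinatorial reasons.

Suppose first that $P_i\neq0$, so that $0<x_i-y_i<\varepsilon$, and that $|x_j-x_i|>2\varepsilon$ and $|y_j-y_i|>2\varepsilon$ for all $j\neq i$. Then $b_i=\#\{j\colon x_j<x_i\}$ and $a_i=\#\{j\colon y_j>y_i\}$. Hence $s_i(x)=n-1-2b_i$ and $s_i(y)=2a_i-(n-1)$, which gives $\alpha_i=0$.

Suppose next that $P\neq0$, so that $y_i<x_i$ for all $i$, and that $|x_j-y_i|>\varepsilon$ for all $i,j$. Then $a_j=\#\{i\colon y_i>x_j\}$ and $b_i=\#\{j\colon x_j<y_i\}$. In particular $\sum_ja_j=\sum_ib_i$. Count the triples $(i,k,j)$ with $x_j<\min\{y_i,y_k\}$ in two ways. Since $b_i$ is a non-decreasing function of $y_i$, we get
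\begin{align*}
\sum_ja_j^2=\sum_{i,k}\min\{b_i,b_k\}=n\sum_ib_i-\sum_{i<k}|b_i-b_k|=n\sum_ib_i+\sum_is_i(y)b_i .
\end{align*}
Since $a_j$ is a non-increasing function of $x_j$, the same argument gives
\begin{align*}
\sum_ib_i^2=\sum_{j,k}\min\{a_j,a_k\}=n\sum_ja_j-\sum_js_j(x)a_j.
\end{align*}
Subtracting the two identities yields $\beta=0$.

From now on $C$ denotes constants that do not depend on $\varepsilon$. The quantities $\alpha_i$ and $\beta$ are bounded by $C$, and $\Psi\leq C|y|$ for $x,y\in\overline D$. For such $x,y$ we have thus shown
\begin{align}\label{error}
\begin{split}
\big|(\cA_x-\widehat\cA_y)K\big|\leq Ce^{C|y|}\Big(&\sum_{i,j}\ind_{\{|x_j-y_i|\leq\varepsilon\}}\\
&+\frac1\varepsilon\sum_{i\neq j}\ind_{\{|x_i-y_i|\leq\varepsilon\}}\big(\ind_{\{|x_i-x_j|\leq2\varepsilon\}}+\ind_{\{|y_i-y_j|\leq2\varepsilon\}}\big)\Big).
\end{split}
\end{align}
Furthermore, $K(x,y)=0$ for $x\in\partial D$. If $y_i=0$, then $b_i=0$ and hence
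\begin{align}\label{wall}
|\partial_{y_i}K(x,y)|\leq\frac2\varepsilon\,e^{C|y|}\,\ind_{\{x_i\leq\varepsilon\}}.
\end{align}

\subsection{Passing to the Limit}

Fix $x\in D$ and $\eta,T>0$, on which the constants may now depend, and take $X^*$ and $Y$ independent. We need two estimates. First, uniformly in $r\in[\eta,\eta+T]$, $z\in\R$ and $i\neq j$,
\begin{align}\label{estX}
\begin{split}
\P\big[|X_r^{*,i}-z|\leq\varepsilon\big]&\leq C\varepsilon^{3/4},\\
\P\big[|X_r^{*,i}-z|\leq\varepsilon,\ |X_r^{*,i}-X_r^{*,j}|\leq2\varepsilon\big]&\leq C\varepsilon^{3/2},\\
\P\big[X_r^{*,i}\leq\varepsilon,\ \tau^*>r\big]&\leq C\varepsilon^{3/2}.
\end{split}
\end{align}
Indeed, for $x+W$ in place of $X^*$ these probabilities are at most $C\varepsilon$, $C\varepsilon^2$ and $C\varepsilon^2$, the last one by the reflection principle. The Girsanov density has a bounded fourth moment, so H\"older's inequality gives \eqref{estX}. Second, for $i\neq j$,
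\begin{align}\label{estY}
\E\int_0^T\ind_{\{|Y_t^i-Y_t^j|\leq2\varepsilon\}}\,dt\leq C\varepsilon .
\end{align}
To see this, apply It\^o's formula to $f(Y^i-Y^j)$ for a convex $f\in C^2(\R)$ with $f''\geq1$ on $[-2\varepsilon,2\varepsilon]$ and $|f'|\leq3\varepsilon$, and use $\langle Y^i-Y^j\rangle_t=2(1-\rho)t$ and $\E|L_T|<\infty$.

Let $\varphi(r,t)=\E[K(X^*_{r\wedge\tau^*},Y_t)]=\E[K(X_r^*,Y_t);\tau^*>r]$. For fixed $\varepsilon$ the first derivatives of $K$ are bounded by a multiple of $e^{C|y|}$, so It\^o's formula yields
\begin{align*}
\varphi(r,t)-\varphi(\eta,t)&=\int_\eta^r\E\big[\cA_xK(X_v^*,Y_t);\tau^*>v\big]\,dv,\\
\varphi(r,t)-\varphi(r,0)&=\int_0^t\E\big[\widehat\cA_yK(X_r^*,Y_v);\tau^*>r\big]\,dv+\sum_i\E\Big[\int_0^t\partial_{y_i}K(X_r^*,Y_v)\,dL^i_v;\tau^*>r\Big].
\end{align*}
By \eqref{wall}, \eqref{estX} and independence, the last sum is at most $C\varepsilon^{1/2}$ in absolute value. Subtract the two identities and integrate along the segment $r+t=\eta+T$, $t\in[0,T]$. Both double integrals then extend over the triangle $\Theta=\{(r,t)\colon r\geq\eta,\ t\geq0,\ r+t\leq\eta+T\}$, and
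\begin{align*}
\Big|\int_0^T\big(\varphi(\eta+t,0)-\varphi(\eta,t)\big)dt\Big|\leq\iint_\Theta\E\Big[\big|(\cA_x-\widehat\cA_y)K(X_r^*,Y_t)\big|;\tau^*>r\Big]dr\,dt+C\varepsilon^{1/2}.
\end{align*}
Insert \eqref{error}, condition on $Y$ and use \eqref{estX}. The three types of terms contribute at most $C\varepsilon^{3/4}$, $C\varepsilon^{-1}\varepsilon^{3/2}$ and $C\varepsilon^{-1}\varepsilon^{3/4}\varepsilon^{1/2}$. For the third one we also used \eqref{estY} and the Cauchy-Schwarz inequality. All of these tend to zero with $\varepsilon$. Since $K\to H$ pointwise and $H(\cdot,0)=\ind_D$, dominated convergence gives
\begin{align*}
\int_0^T\P[\tau^*>\eta+t]\,dt=\int_0^T\E\big[H(X_\eta^*,Y_t);\tau^*>\eta\big]\,dt .
\end{align*}
For every $t$ the function $H$ is almost surely continuous at $(x,Y_t)$. Letting $\eta\to0$ we obtain $\int_0^T\P[\tau^*>t]\,dt=\int_0^T\E[H(x,Y_t)]\,dt$ for all $T$. Both integrands are right-continuous, so they coincide. In view of Theorem~\ref{optimal} we have proved our first main result.

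\begin{theo}\label{duality}
Consider bilateral transfers with $n\geq2$, $\theta,c>0$ and $\rho\in(-\frac1{n-1},1)$. For all $x\in D$ and $T\in(0,\infty)$,
\begin{align*}
V_T(x)=\E\Big[\ind_{\{Y_T^i<x_i\text{ for all }i\}}\exp\Big(\frac{2c}{1-\rho}\sum_{i\neq j}\big(Y_T^i-x_j\big)^+\Big)\Big].
\end{align*}
In particular, if every company starts with the endowment $z>0$, then the minimal probability of a ruin up to time $T$ equals $\P[\max_iY_T^i\geq z]$.
\end{theo}

\begin{remark}\label{origin}
For $c=0$ the function $H$ is Siegmund's indicator function. Exponential weights of a similar nature occur in the duality of the asymmetric exclusion process \cite{Schutz}. We guessed \eqref{H} from the mixed moments of the functional $\int_0^xe^{B_1(t)+B_2(x)-B_2(t)}dt$ of O'Connell and Yor \cite{OConnellYor}. For $\rho=0$ the leading order of Theorem~\ref{duality} as $x\to0$ corresponds formally to the $n$-th moment of Parekh's identity between stochastic heat equations with Dirichlet and Robin boundary conditions \cite{Parekh}, see also \cite{KrajenbrinkLeDoussal}.
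\end{remark}

\section{Independent Brownian Motions: $\rho=0$}\label{sec:independent}

We stay with bilateral transfers and turn to the infinite horizon. The following verification argument will be used twice.

\begin{lemma}\label{verification}
Let $X^i_t=x_i+\sigma_iW^i_t+\int_0^tu^i_s\,ds$ with $x\in D$, $\sigma_i>0$ and a bounded progressively measurable $u$, and let $\tau$ be the exit time from $D$. Let $F\in C^2(D)\cap C(\overline D)$ be bounded, with $F=0$ on $\partial D$ and $F(y)\to1$ as $y_{[n]}\to\infty$. If the drift of $F(X)$ is non-positive before $\tau$, then $\P[\tau=\infty]\leq F(x)$. If it is non-negative, then $\P[\tau=\infty]\geq F(x)$.
\end{lemma}

\begin{proof}
For $r>0$ there is $p(r)>0$ such that $\P[\tau\leq m+1\,|\,\cF_m]\geq p(r)$ on $\{\min_iX_m^i\leq r\}$ for all $m\in\mathbb N$. On $\{\tau=\infty\}$ we have $\P[\tau=\infty\,|\,\cF_m]\to1$ by L\'evy's zero-one law, and therefore $\min_iX^i_m\to\infty$. Hence the bounded super- or submartingale $F(X_{m\wedge\tau})$ converges to $\ind_{\{\tau=\infty\}}$.
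\end{proof}

\subsection{Computing the Value Function}

Let
\begin{align*}
q_m=\theta+c\,(m-1),\qquad m=1,\dots,n.
\end{align*}
We first derive an integral formula. Put $Q(y)=\theta\sum_i|y_i|+c\sum_{i<j}\big||y_i|-|y_j|\big|$. For $y\in D$, with $y_{[n+1]}=0$,
\begin{align}\label{gaps}
2Q(y)=\sum_{k=1}^n\lambda_k\,\big(y_{[k]}-y_{[k+1]}\big),\qquad\lambda_k=2k\,\big(\theta+c\,(n-k)\big).
\end{align}
Hence $\int_De^{-2Q}dy=n!/\prod_k\lambda_k=1/\prod_m(2q_m)$. Let $d\Xi_t=-\nabla Q(\Xi_t)\,dt+dW_t$ with $\Xi_0=0$. By Tanaka's formula $(|\Xi^1|,\dots,|\Xi^n|)$ solves \eqref{dual}. The gradient diffusion $\Xi$ has an invariant density proportional to $e^{-2Q}$, and all its transition probabilities are equivalent to Lebesgue measure. By Doob's theorem \cite[Theorem 4.2.1]{DaPratoZabczyk} they converge to the invariant law on every Borel set. As $H(x,\cdot)$ is bounded, we may let $T\to\infty$ in Theorem~\ref{duality}. Using $\sum_{i<j}|y_i-y_j|=\sum_{i,j}(y_i-y_i\wedge y_j)$ we arrive at
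\begin{align}\label{integral}
V(x)=\prod_{m=1}^n(2q_m)\int_0^{x_1}\!\!\cdots\!\int_0^{x_n}\exp\Big(-2\theta\sum_{i=1}^ny_i-2c\sum_{i,j=1}^n\big(y_i\wedge x_j-y_i\wedge y_j\big)\Big)\,dy_n\cdots dy_1.
\end{align}

Next we find a formula without integrals. Assume for now that $\theta/c\notin\{1,\dots,n-1\}$, and let
\begin{align*}
\cZ=\big\{z\in\R^n\colon z_1=\pm\theta,\ \ z_{m+1}=\pm(z_m+c)\text{ for }m=1,\dots,n-1\big\}.
\end{align*}
Each $z_m$ has the form $\pm\theta+kc$ with an integer $|k|\leq m-1$. So no $z_m$ vanishes and $\cZ$ has $2^n$ elements. Define
\begin{align*}
G(x)=\sum_{z\in\cZ}\ \prod_{m=1}^n\frac{q_m}{z_m}\,e^{-(q_m-z_m)x_m},\qquad F(x)=G\big(x_{[1]},\dots,x_{[n]}\big).
\end{align*}
We show that $F=V$ in three steps.

\emph{Boundary values.} By induction $|z_m|\leq q_m$, so $F$ is bounded on $\overline D$. The term with $z=q$ equals $1$. Every other $z$ has $z_m=-q_m$ at the first index where it differs from $q$. Hence $F(x)\to1$ as $x_{[n]}\to\infty$. For $x_n=0$ the terms of $G$ cancel in pairs under $z_n\mapsto-z_n$, so $F=0$ on $\partial D$.

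\emph{Smoothness.} The operator $\partial_m-\partial_{m+1}$ multiplies the term of $z$ by $z_m+c-z_{m+1}$. This is zero if $z_{m+1}=z_m+c$. Otherwise $z_{m+1}=-z_m-c$, and the factor $1/(z_mz_{m+1})$ becomes $-2/z_m$. On the sequences of this second kind consider the involution
\begin{align*}
(z_m,\,-z_m-c)\ \longmapsto\ (-z_m,\,z_m-c),
\end{align*}
with all other entries kept. It maps into $\cZ$, because $z_m$ and $z_{m+1}+c$ only change their signs. It preserves $z_m+z_{m+1}$ and reverses the sign of $-2/z_m$. Therefore
\begin{align}\label{neumann}
(\partial_m-\partial_{m+1})G=0\quad\text{on }\{x_m=x_{m+1}\}.
\end{align}
The difference between $G$ and its mirror image in this hyperplane is odd in $x_m-x_{m+1}$, so by \eqref{neumann} it vanishes there together with its first and second derivatives. Any two rankings of a point $x$ are linked by successive exchanges of neighbouring equal coordinates. Hence $F\in C^2(\R^n)$.

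\emph{The equations.} We claim that for \emph{each} $i=1,\dots,n$
\begin{align}\label{system}
\frac12\,\partial_i^2F+\theta\,\partial_iF+c\sum_{j\colon x_j>x_i}(\partial_iF-\partial_jF)=0.
\end{align}
By symmetry $\partial_iF=\partial_jF$ where $x_i=x_j$, so the left-hand side is continuous and we may assume $x_1>\dots>x_n$. There the operator in \eqref{system} multiplies the term of $z$ by
\begin{align*}
\frac12(q_i-z_i)^2-q_i(q_i-z_i)+c\sum_{j<i}(q_j-z_j)=-\frac12\big(q_i^2-z_i^2\big)+c\sum_{j<i}(q_j-z_j).
\end{align*}
This is zero, because $q_1^2=z_1^2$ and $q_{j+1}^2-z_{j+1}^2=(q_j+c)^2-(z_j+c)^2=q_j^2-z_j^2+2c(q_j-z_j)$.

Summing \eqref{system} over $i$ gives $\cA F=0$. Lemma~\ref{verification}, applied to $X^*$, and Theorem~\ref{optimal} now show that $F=V$.

It remains to treat $\theta_0\in\{c,\dots,(n-1)c\}$. The function $G$ is meromorphic in $\theta$. Its Laurent coefficients at $\theta_0$ are \emph{exponential polynomials} in $x$, that is, finite sums of terms $p(x)e^{\kappa\cdot x}$ with polynomials $p$. By \eqref{integral} the function $V$ is continuous in $\theta$. So the coefficients of negative order vanish for $x_1>\dots>x_n>0$, and then for all $x$. Thus $G$ extends analytically in $(\theta,x)$ to $\theta=\theta_0$, and the identities $F=V$, \eqref{neumann} and \eqref{system} persist. This gives our second main result.

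\begin{theo}\label{formula}
Consider bilateral transfers with $n\geq2$, $\theta,c>0$ and $\rho=0$. The value function is given by \eqref{integral}. If $\theta/c\notin\{1,\dots,n-1\}$, then for $x\in D$
\begin{align}\label{sum}
V(x)=\sum_{\substack{z_1=\pm\theta\\ z_{m+1}=\pm(z_m+c)}}\ \prod_{m=1}^n\frac{q_m}{z_m}\,\exp\big(-(q_m-z_m)\,x_{[m]}\big),\qquad q_m=\theta+c\,(m-1).
\end{align}
For the remaining values of $\theta$ it is the limit of \eqref{sum}, which is an exponential polynomial in $x_{[1]},\dots,x_{[n]}$. In all cases $V\in C^2(D)\cap C(\overline D)$, and $V$ solves each of the $n$ equations \eqref{system}.
\end{theo}

\begin{remark}
For $n=2$ formula \eqref{sum} reads
\begin{align*}
V(x)=1-e^{-2(\theta+c)x_{[2]}}-\frac{\theta+c}{c-\theta}\,e^{-2\theta(x_1+x_2)}\Big(1-e^{-2(c-\theta)x_{[2]}}\Big).
\end{align*}
The case $c<\theta$ is the one solved in \cite{GranditsGain}. The limit $c\to\theta=\frac12$ gives the formula $1-e^{-2x_{[2]}}-2x_{[2]}e^{-x_1-x_2}$ of \cite{McKeanShepp}.
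\end{remark}

\subsection{Companies of Different Size}

Now let company $i$ have the cash rate $\mu_i>0$ and the diffusion coefficient $\sigma_i>0$, and let it receive from company $j$ at most the rate $\bar c_{ij}>0$. With independent Brownian motions the endowments are
\begin{align}\label{model_ext}
\widetilde X^i_t=x_i+\mu_it+\sigma_iW_t^i+\sum_{j\neq i}\int_0^t\big(c^{ij}_s-c^{ji}_s\big)\,ds,\qquad c_s^{ij}\in[0,\bar c_{ij}].
\end{align}
Let $\widetilde V(x)$ be the maximal probability that all companies survive forever, and write $V^{\theta,c}$ for the function of Theorem~\ref{formula}.

The function $F=V^{\theta,c}$ satisfies $F(x)\geq\prod_i(1-e^{-2\theta x_i})$, so it meets the assumptions of Lemma~\ref{verification}. We have $\partial_iF\geq0$. By Theorem~\ref{optimal} it is Schur-concave, so that $(x_i-x_j)(\partial_iF-\partial_jF)\leq0$. Hence the sum in \eqref{system} equals $\sum_j(\partial_iF-\partial_jF)^+$. We multiply the $i$-th equation by $\sigma_i^2$ and use it to eliminate $\partial_i^2F$ from It\^o's formula. The drift of $F(\widetilde X)$ becomes
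\begin{align*}
\sum_i\big(\mu_i-\theta\sigma_i^2\big)\,\partial_iF+\sum_{i\neq j}\Big(c^{ij}_s\,(\partial_iF-\partial_jF)-c\,\sigma_i^2\,(\partial_iF-\partial_jF)^+\Big).
\end{align*}
The second sum is non-positive if $c_s^{ij}\leq c\sigma_i^2$ for all $i\ne j$, and it vanishes for
\begin{align}\label{rule}
c^{ij}_s=c\,\sigma_i^2\,\ind_{\{\widetilde X^i_s<\widetilde X_s^j\}}.
\end{align}
As for \eqref{SDE}, this feedback rule has a strong solution. Lemma~\ref{verification} yields the next theorem.

\begin{theo}\label{different}
Consider the model \eqref{model_ext} with arbitrary $\sigma_1,\dots,\sigma_n>0$. If $\mu_i=\theta\sigma_i^2$ and $\bar c_{ij}=c\,\sigma_i^2$ for all $i\neq j$, then the strategy \eqref{rule} is optimal and $\widetilde V=V^{\theta,c}$. For general parameters,
\begin{align*}
V^{\theta_-,\,c_-}\leq\widetilde V\leq V^{\theta_+,\,c_+},
\end{align*}
where $\theta_-,\theta_+$ are the smallest and largest of the ratios $\mu_i/\sigma_i^2$, and $c_-,c_+$ are the smallest and largest of the ratios $\bar c_{ij}/\sigma_i^2$.
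\end{theo}

In the first case the safety loadings follow the variance principle, and each company may draw on each partner in proportion to its own loading. The value function then does not depend on the diffusion coefficients.

\subsection{The Gain of Collaboration}

We return to $\sigma_i=1$. By Schur-concavity a given total capital is best divided equally. Under the density proportional to $e^{-2Q}$ on $D$, the gaps in \eqref{gaps} are independent and exponentially distributed with rates $\lambda_k$, as is typical of rank-based models \cite{PalPitman}. Their sum is $y_{[1]}$. So \eqref{integral} gives $V(z\one)=\P[\zeta_n\leq z]$, where $\zeta_n=\sum_kE_k/\lambda_k$ with independent standard exponential variables $E_k$.

To let $n\to\infty$, put $r=\theta/c$. Partial fractions give
\begin{align*}
2c\,(n+r)\,\zeta_n=\sum_{k=1}^n\frac{E_k}k+\sum_{k=1}^n\frac{E_k}{r+n-k}=:S_n+S_n'.
\end{align*}
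The variable $e^{-S_n'}$ is a product of independent $\mathrm{Beta}(r+j,1)$ variables, $j=0,\dots,n-1$, so it has the $\mathrm{Beta}(r,n)$ law. Thus $ne^{-S'_n}$ converges in law to a gamma variable $G_r$ with shape $r$ and rate $1$. Likewise $ne^{-S_n}$ converges to a standard exponential variable $E$. The limits are independent: the centered terms with $k>n/2$ in $S_n$, and those with $k\leq n/2$ in $S_n'$, have total variance $O(1/n)$. As $\zeta_n\to0$ in probability, $2cn\zeta_n-2\log n$ converges in law to $-\log(EG_r)$.

\begin{coro}\label{capital}
Under the assumptions of Theorem~\ref{formula},
\begin{align*}
V(z\one)=\P\bigg[\sum_{k=1}^n\frac{E_k}{2k\,(\theta+c\,(n-k))}\leq z\bigg],\qquad z>0.
\end{align*}
For fixed $\theta,c>0$ and $w\in\R$, the maximal survival probability with total capital $(\log n+w)/c$ converges to $\E\big[\exp\big(-e^{-2w}/G_{\theta/c}\big)\big]$ as $n\to\infty$.
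\end{coro}

So a prescribed survival probability in $(0,1)$ requires the total capital $\frac1c\log n+O(1)$. Without payments the survival probability is $(1-e^{-2\theta z})^n$, and the total capital has to be $\frac n{2\theta}\log n+O(n)$.

\section{No Further Exponential Formulas for $n\geq3$}\label{sec:converse}

We go back to the general model of Section~\ref{sec:model}, with $n\geq3$, and ask when a formula like \eqref{sum} exists. Let $\cC=\{x_1>\dots>x_n>0\}$.

We first collect properties of $V$. The constant control with equal coordinates shows that $V>0$ on $D$, and $V(x)\leq1-e^{-2g_nx_{[n]}}$ because no drift exceeds $g_n$. The Markov property and Girsanov's theorem give $|V(x)-\E V(x+W_t)|\leq\P[\tau^*\leq t]+C\sqrt t$ for $t\leq1$, so $V$ is continuous. On a ball with closure in $D$, the equation $\cL f+u^*\cdot\nabla f=0$ with boundary values $V$ has a solution that is continuous up to the boundary and lies in $W^{2,p}_{\rm loc}$, $p>n$ \cite[Corollary 9.18]{GilbargTrudinger}. By the It\^o-Krylov formula \cite[Section 2.10]{Krylov} and the strong Markov property this solution equals $V$. Hence $V\in C^1(D)$, and by symmetry
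\begin{align}\label{BVP}
\begin{split}
\cL V+g\cdot\nabla V&=0\quad\text{on }\cC,\\
V&=0\quad\text{on }\{x_n=0\},\\
(\partial_m-\partial_{m+1})V&=0\quad\text{on }\{x_m=x_{m+1}\}\cap D.
\end{split}
\end{align}
In particular $V$ is real analytic on $\cC$.

Now assume that, near the origin, $V$ agrees on $\cC$ with a function that is real analytic in a ball around the origin. Let $A\neq0$ be the homogeneous term of lowest degree $d$ in its Taylor series, and let $B$ be the term of degree $d+1$. By \eqref{BVP} both polynomials satisfy the boundary conditions on the whole hyperplanes, and
\begin{align}\label{taylor}
\cL A=0,\qquad\cL B=-g\cdot\nabla A .
\end{align}
Moreover $A\geq0$ on $\cC$. We shall see that $A$ determines $\rho$ and that $B$ restricts $g$.

\emph{The correlation.} Since $\cL$ is elliptic, a polynomial solution of $\cL f=0$ that vanishes together with its gradient on a hyperplane is zero. Applied to the difference of $A$ and its mirror image in $\{x_m=x_{m+1}\}$, this shows that $A$ is symmetric. So $A$ vanishes on all coordinate hyperplanes, and $A>0$ on $D$ by the strong maximum principle. Let $\Gamma_i$ be the $i$-th column of $\Gamma$. The linear involution $J_ix=x-2x_i\Gamma_i$ fixes $\{x_i=0\}$ pointwise and satisfies $J_i\Gamma J_i^\top=\Gamma$, so it commutes with $\cL$. The same uniqueness argument, applied to $A+A\circ J_i$, gives $A\circ J_i=-A$. Hence $A$ also vanishes on
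\begin{align*}
J_1\{x_2=0\}=\{x_2=2\rho x_1\}\qquad\text{and}\qquad J_2J_1\{x_2=0\}=\{(1-4\rho^2)x_2=-2\rho x_1\}.
\end{align*}
The first hyperplane meets $D$ if $\rho>0$, and the second one does if $-\frac12<\rho<0$. As $\rho>-\frac1{n-1}\geq-\frac12$, it follows that $\rho=0$.

Thus $A$ is harmonic and odd in every coordinate. So it is divisible by $x_1\cdots x_n$, and $x_1\cdots x_nA(x)\geq0$ on $\R^n$. Homogeneous harmonic polynomials of different degrees are orthogonal on the unit sphere. Therefore $d=n$ and $A=\kappa\,x_1\cdots x_n$ with a constant $\kappa>0$.

\emph{The drift rates.} Fix $m\leq n-2$ and let $N_1=\partial_m-\partial_{m+1}$ and $N_2=\partial_{m+1}-\partial_{m+2}$. Then
\begin{align*}
\Delta=\tfrac23\big(N_1^2+N_1N_2+N_2^2\big)+\Delta',\qquad\Delta'=\tfrac13(\partial_m+\partial_{m+1}+\partial_{m+2})^2+\sum_{j\notin\{m,m+1,m+2\}}\partial_j^2,
\end{align*}
and expanding both sides shows that
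\begin{align}\label{edge}
(N_1-N_2)\Delta=\Big(\tfrac23(N_1+2N_2)^2+\Delta'\Big)N_1-\Big(\tfrac23(2N_1+N_2)^2+\Delta'\Big)N_2 .
\end{align}
The first bracket differentiates only along $\{x_m=x_{m+1}\}$, where $N_1B=0$. The second one differentiates only along $\{x_{m+1}=x_{m+2}\}$, where $N_2B=0$. The point $\one$ lies on both hyperplanes. Hence \eqref{taylor} and \eqref{edge} give
\begin{align*}
0=\tfrac12(N_1-N_2)\Delta B(\one)=-(N_1-N_2)(g\cdot\nabla A)(\one)=\kappa\,(g_m-2g_{m+1}+g_{m+2}).
\end{align*}
So $g$ has the form \eqref{bilateral} with $\theta>0$ and $c\geq0$. This is the main implication of the last theorem.

\begin{theo}\label{converse}
Consider the model of Section~\ref{sec:model} with $n\geq3$ and $\rho\in(-\frac1{n-1},1)$. The following statements are equivalent.
\begin{enumerate}[(i)]
\item $V$ agrees with an exponential polynomial on some non-empty open subset of $D$.
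\item The restriction of $V$ to $\cC$ extends real analytically to a neighbourhood of the origin.
\item $\rho=0$ and the transfers are bilateral, that is, \eqref{bilateral} holds with $\theta>0$ and $c\geq0$.
\end{enumerate}
\end{theo}

\begin{proof}
In (i) we may assume by symmetry that the open set lies in $\cC$. As $V$ is analytic on the connected set $\cC$, the formula holds on all of $\cC$, which gives (ii). We have just shown that (ii) implies (iii). Finally, (iii) implies (i) by Theorem~\ref{formula} if $c>0$, and by $V(x)=\prod_i(1-e^{-2\theta x_i})$ if $c=0$.
\end{proof}

\begin{remark}
For pooled drift and $n\geq3$ the vector $g$ is not an arithmetic progression. Hence the exponential formula of McKean and Shepp extends to larger groups when their constraint is read as a bilateral one, and it does not extend when it is read as a pooled one. Theorem~\ref{converse} does not rule out integral or series formulas that are singular at the origin.
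\end{remark}

\begin{thebibliography}{99}\small

\bibitem{AnkirchnerHesseKlein} S.~Ankirchner, R.~Hesse and M.~Klein. On the joint survival probability of two collaborating firms. \emph{J. Appl. Probab.} 61, 2024.

\bibitem{DaPratoZabczyk} G.~Da Prato and J.~Zabczyk. \emph{Ergodicity for Infinite Dimensional Systems}. Cambridge University Press, 1996.

\bibitem{DiekerMoriarty} A.~B. Dieker and J.~Moriarty. Reflected Brownian motion in a wedge: sum-of-exponential stationary densities. \emph{Electron. Commun. Probab.} 14, 2009.

\bibitem{DuttaRay} B.~Dutta and D.~Ray. A concept of egalitarianism under participation constraints. \emph{Econometrica} 57, 1989.

\bibitem{FranceschiRaschel} S.~Franceschi and K.~Raschel. A dual skew symmetry for transient reflected Brownian motion in an orthant. arXiv:2208.00224, 2022.

\bibitem{Fujishige} S.~Fujishige. Lexicographically optimal base of a polymatroid with respect to a weight vector. \emph{Math. Oper. Res.} 5, 1980.

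\bibitem{Gaudin} M.~Gaudin. Boundary energy of a Bose gas in one dimension. \emph{Phys. Rev. A} 4, 1971.

\bibitem{GilbargTrudinger} D.~Gilbarg and N.~S. Trudinger. \emph{Elliptic Partial Differential Equations of Second Order}. Second edition, Springer, 1983.

\bibitem{GranditsGain} P.~Grandits. On the gain of collaboration in a two dimensional ruin problem. \emph{Eur. Actuar. J.} 9, 2019.

\bibitem{GranditsSingular} P.~Grandits. A singularly perturbed ruin problem for a two dimensional Brownian motion in the positive quadrant. Preprint, TU Wien, 2020.

\bibitem{GranditsTopology} P.~Grandits. Some global topological properties of a free boundary problem appearing in a two dimensional controlled ruin problem. Preprint, TU Wien, 2022.

\bibitem{GranditsKlein} P.~Grandits and M.~Klein. Ruin probability in a two-dimensional model with correlated Brownian motions. arXiv:2004.13601, 2020.

\bibitem{KrajenbrinkLeDoussal} A.~Krajenbrink and P.~Le Doussal. Replica Bethe Ansatz solution to the Kardar-Parisi-Zhang equation on the half-line. arXiv:1905.05718, 2019.

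\bibitem{Krylov} N.~V. Krylov. \emph{Controlled Diffusion Processes}. Springer, 1980.

\bibitem{LeDoussal} P.~Le Doussal. Ranked diffusion, delta Bose gas and Burgers equation. arXiv:2108.09515, 2021.

\bibitem{MOA} A.~W. Marshall, I.~Olkin and B.~C. Arnold. \emph{Inequalities: Theory of Majorization and Its Applications}. Second edition, Springer, 2011.

\bibitem{McKeanShepp} H.~P. McKean and L.~A. Shepp. The advantage of capitalism vs.\ socialism depends on the criterion. \emph{J. Math. Sci.} 139, 2006.

\bibitem{OConnellYor} N.~O'Connell and M.~Yor. Brownian analogues of Burke's theorem. \emph{Stochastic Process. Appl.} 96, 2001.

\bibitem{PalPitman} S.~Pal and J.~Pitman. One-dimensional Brownian particle systems with rank-dependent drifts. \emph{Ann. Appl. Probab.} 18, 2008.

\bibitem{Parekh} S.~Parekh. Positive random walks and an identity for half-space SPDE's. arXiv:1901.09449, 2019.

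\bibitem{Schutz} G.~M. Sch\"utz. Duality relations for asymmetric exclusion processes. \emph{J. Stat. Phys.} 86, 1997.

\bibitem{Siegmund} D.~Siegmund. The equivalence of absorbing and reflecting barrier problems for stochastically monotone Markov processes. \emph{Ann. Probab.} 4, 1976.

\bibitem{TangTsai} W.~Tang and L.-C. Tsai. Optimal surviving strategy for drifted Brownian motions with absorption. \emph{Ann. Probab.} 46, 2018.

\bibitem{Veretennikov} A.~Yu. Veretennikov. On strong solutions and explicit formulas for solutions of stochastic integral equations. \emph{Math. USSR Sb.} 39, 1981.

\end{thebibliography}

\end{document}
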